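# SIMULATING WORST-CASE EXPECTATIONS WITH ONE DISCRETE MARGINAL: THE EXACT LAW FOR INTEGER LOADS AND A UNIFORM LIMIT THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the direct Monte Carlo estimator of a worst-case expectation when one marginal is sampled $n$ times and the other has $m$ atoms. If the atom weights are multiples of $1/n$, we find its moment generating function exactly, for every nonnegative cost, as a Dirichlet integral. For such weights and uniformly square-integrable costs, we deduce a limit theorem in which the whole problem may change with $n$ and $m$ may grow at any rate $o(n)$. For bounded costs, the error in the logarithmic moment generating function at each fixed argument is $O(\sqrt{m/n})$. Both the range and the rate are optimal. Other weights, if at least $1/n$, are covered when $m$ is bounded, or when the costs are bounded and $m=o(\sqrt n)$.

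## 1 INTRODUCTION

We consider the smallest possible expectation of a function of two random elements whose marginal laws are known. Let $X$ have law $\mu$ on an arbitrary measurable space, let $Y$ have law $\nu=\sum_{j=1}^m\nu_j\delta_{y_j}$, and let $c\ge0$ be a cost. Writing $\Pi(\mu,\nu)$ for the set of couplings, the quantity of interest is

$$V=\min\{\mathbb E_\pi[c(X,Y)]:\pi\in\Pi(\mu,\nu)\}.\tag{1}$$

In risk analysis, such quantities bound a performance measure when dependence is unknown (e.g., Embrechts et al. 2013). Blanchet et al. (2017) estimate $V$ by the value $V_n$ obtained on replacing $\mu$ with the empirical law of $n$ samples. For a fixed problem with square-integrable costs, they prove that

$$\sqrt n\,(V_n-V)\Rightarrow G^*=\max_{\beta\in\mathbb S}G(\beta),\tag{2}$$

where $G$ is a Gaussian field and $\mathbb S$ is the set of dual solutions.

In statistics, (1) is a semi-discrete optimal transport cost. Limits of the form (2) are known for finite and countable spaces (Sommerfeld and Munk 2018, Tameling et al. 2019), for two samples (del Barrio et al. 2024), and under a Donsker condition (Hundrieser et al. 2024a). With unique potentials, there are also normal limits centered at the mean (del Barrio and Loubes 2019). See del Barrio et al. (2025) for a survey. All of these theorems keep the problem fixed. For growing $m$, the mean error is $O(\sqrt{m/n})$ when the cost is bounded (Hundrieser et al. 2024b). General Gaussian couplings for suprema of empirical processes (Chernozhukov et al. 2016) allow the complexity to grow only as a fractional power of $n$.

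The approximation (2) is not uniform, even for $m=2$. Take $c(x,y)=I(x\ne y)$ on $\{1,2\}$, with $\nu$ uniform and $\mu\{1\}=1/2+a/\sqrt n$ for some $a>0$. Then $G^*$ is centered normal for every $n$, whereas $\sqrt n(V_n-V)\Rightarrow|Z+a|-a$ with $Z\sim N(0,1/4)$.

We first compute the law of $V_n$ exactly when the loads $n\nu_j$ are integers. We then show that $\sqrt n(V_n-V)$ is close in law to an explicit function of one Dirichlet vector and one normal variable. For integer loads and uniformly square-integrable costs, this holds whenever $m=o(n)$, and that range cannot be enlarged. We need no density, smoothness, or uniqueness of the dual solution. For a fixed problem with arbitrary weights, the result reduces to (2).

The closest work is Xu (2026), who proves that the *mean* of an assignment cost with i.i.d. rows equals the mean of a transport cost with Dirichlet weights. His identity is the first derivative at zero of ours. Wästlund (2026) characterizes the full law for independent exponential costs, and Mordant (2026) uses an exact density of the dual variables in the classical random assignment model. To our knowledge, no formula for the law with general rows has appeared. Our proof is modeled on the identity of Vitale (1991) between expected absolute determinants and volumes of zonoids. It uses the familiar subdivision of a sum of simplices by spanning trees (Huber and Sturmfels 1995, Develin and Sturmfels 2004).

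Section 2 describes the estimator and its approximation, Section 3 contains the theorems and proofs, and Section 4 discusses their scope.

## 2 ALGORITHMIC DESCRIPTION

Write $c_j(x)=c(x,y_j)$ and $H(x)=\max_jc_j(x)$, and identify $\nu$ with its vector of weights. Given i.i.d. samples $X_1,\dots,X_n$ from $\mu$, the estimator is

$$V_n=\min\Big\{\sum_{i,j}c_j(X_i)p_{ij}:\ p_{ij}\ge0,\ \sum_jp_{ij}=\tfrac1n,\ \sum_ip_{ij}=\nu_j\Big\}.$$

Round each $n\nu_j$ up or down to an integer $k_j$ so that $\sum_jk_j=n$, and put

$$r=\|k-n\nu\|_1\le m.$$

Let $T$ be the least total cost of assigning the samples to the atoms, with $k_j$ samples going to $y_j$. By integrality of the transportation polytope, $T=nV_n$ when $r=0$. In general, moving the excess mass gives

$$|T-nV_n|\le\tfrac r2\max_iH(X_i).\tag{3}$$

Suppose $\mathbb EH(X)<\infty$. For a probability vector $q$, let $v(q)$ be the value of (1) with weights $q$, so that $V=v(\nu)$. Define

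$$f_\beta(x)=\min_j\{c_j(x)-\beta_j\}.$$

Kantorovich duality (Villani 2008, Theorem 5.10), applied to the law of the vector $(c_j(X))_j$, gives

$$v(q)=\sup_{\beta\in\mathbb R^m}\{\mathbb Ef_\beta(X)+q\cdot\beta\}.\tag{4}$$

The supremum is attained when $q>0$. For any maximizer $\beta$, an optimal coupling sends $X$ almost surely to an index attaining $f_\beta(X)$.

Fix any optimal coupling $(X,y_J)$ for (1), and set

$$\bar c_j=\mathbb E[c_j(X)\mid J=j],\qquad \tau^2=\mathbb E(c_J(X)-\bar c_J)^2,\qquad A(q)=v(q)-q\cdot\bar c.$$

Note that $A(\nu)=0$. Let $Q\sim\mathrm{Dirichlet}(k_1,\dots,k_m)$ and $\mathcal N\sim N(0,1)$ be independent. When the costs are square-integrable, we will compare

$$S_n=\sqrt n\,(V_n-V)\qquad\text{with}\qquad U_n=\sqrt n\,A(Q)+\tau\mathcal N.$$

## 3 CONVERGENCE ANALYSIS

The first assumption is in force throughout. The second concerns a sequence of problems, in which $\mu$, $\nu$, $c$ and $m$ may all depend on $n$.

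**Assumption 1** Each $c_j$ is measurable, finite and nonnegative, and $n\nu_j\ge1$ for all $j$.

**Assumption 2** The costs are uniformly square-integrable: $\omega(M):=\sup_n\mathbb E[H(X)^2;H(X)>M]\to0$ as $M\to\infty$.

For $\theta\ne0$, define an exponential version of (4) by

$$v_\theta(q)=\sup_{\beta\in\mathbb R^m}\frac1\theta\log\frac{\mathbb E\,e^{\theta f_\beta(X)}}{\sum_jq_je^{-\theta\beta_j}}.\tag{5}$$

**Theorem 1** For every $\theta\ne0$,

$$\mathbb E\,e^{\theta T}=\mathbb E\,e^{\theta n\,v_\theta(Q)},$$

where both sides may be infinite if $\theta>0$. In particular, this identity determines the law of $V_n=T/n$ when the $n\nu_j$ are integers.

We write $\mathrm{Var}_q\eta$ for the variance of the coordinates of a vector $\eta$ under the weights $q$.

**Corollary 1** Suppose that the costs are bounded and $r=0$. Let $\beta(q)$ be a maximizer in (4). Then

$$\mathrm{Var}\,V_n=\mathrm{Var}\,v(Q)+\frac1n\,\mathbb E\big[\mathrm{Var}_\mu f_{\beta(Q)}-\mathrm{Var}_Q\,\beta(Q)\big].$$

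Our main convergence result follows. Here $W_1$ is the Wasserstein distance between laws on $\mathbb R$.

**Theorem 2**

(a) There is a universal constant $C$ such that, if $0\le c\le1$, then for all $\lambda\in\mathbb R$,

$$\big|\log\mathbb Ee^{\lambda S_n}-\log\mathbb Ee^{\lambda U_n}\big|\le C\,\frac{\lambda^2\sqrt m+|\lambda|^3+|\lambda|r}{\sqrt n}.$$

(b) Suppose that Assumption 2 holds and $m/n\to0$. Suppose also that either $r$ is bounded, or the costs are uniformly bounded and $r=o(\sqrt n)$. Then $W_1(S_n,U_n)\to0$.

(c) There is a universal $c_0>0$ such that, whenever $2\le m\le n/4$, some problem with costs in $\{0,1\}$ and $r=0$ satisfies

$$\mathbb ES_n=\mathbb EU_n,\qquad \mathrm{Var}\,U_n-\mathrm{Var}\,S_n\ge c_0\sqrt{m/n}-2/n.$$

Consequently, the term $\lambda^2\sqrt m$ in (a) has the optimal order. Moreover, (b) becomes false if $m/n\to0$ is weakened to $m\le\alpha n$, for any $\alpha>0$.

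**Remark 1** Part (b) contains (2) under the original assumptions. For a fixed problem, $r\le m$ is bounded and $\sqrt n(Q-\nu)\Rightarrow Z\sim N(0,\mathrm{diag}(\nu)-\nu\nu^\top)$. The convex function $v$ has directional derivative $z\mapsto\max_{\beta\in\mathbb S}\beta\cdot z$ at $\nu$. Hence

$$U_n\Rightarrow\max_{\beta\in\mathbb S}(\beta-\bar c)\cdot Z+\tau\mathcal N.$$

For $\beta\in\mathbb S$ we have $f_\beta(X)=(c_J(X)-\bar c_J)+(\bar c_J-\beta_J)$, and the first term has mean zero given $J$. The field being maximized therefore has covariance $\mathrm{Cov}(f_\beta(X),f_{\beta'}(X))$, which is that of $G$.

All our dual objectives are unchanged when a constant is added to $\beta$, so we may normalize $\max_j\beta_j=0$. Then

$$0\le-\beta_j\le f_\beta(x)\le H(x)\quad\text{whenever $j$ attains }f_\beta(x).\tag{6}$$

If $c\le B$, raising a coordinate below $-B$ to $-B$ leaves $f_\beta$ unchanged and does not decrease the objective. In that case we may also restrict $\beta$ to $[-B,0]^m$, and the suprema are attained.

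### 3.1 Proof of Theorem 1

We begin with a deterministic array $(c_{ij})\in[0,B]^{N\times m}$, where $m\ge2$, and write $f_\beta(i)=\min_j\{c_{ij}-\beta_j\}$. The *tie graph* of $\beta$ joins row $i$ to each column attaining $f_\beta(i)$.

Call the array *generic* if no alternating sum of its entries around a cycle of rows and columns vanishes. Generic arrays are dense. Their tie graphs are forests, because $c_{ij}=f_\beta(i)+\beta_j$ on every edge. For a set $I$ of $m$ rows, let $T(I)$ be the least cost of matching $I$ to the columns.

The vector in the next lemma consists, up to sign, of the optimal costs with one column left out. The same vector is used by Xu (2026).

**Lemma 1** Let $I$ be a set of $m-1$ rows of a generic array. Up to an additive constant, there is exactly one $\beta$ for which each row of $I$ has two neighbors and these pairs form a spanning tree on the columns. For this $\beta$ and each $i\notin I$,

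$$T(I\cup\{i\})=f_\beta(i)+\sum_{l\in I}f_\beta(l)+\sum_j\beta_j.\tag{7}$$

*Proof.* Consider the transportation problem with supply 1 at each row of $I$ and demand $(m-1)/m$ at each column. Let $\beta$ be an optimal dual vector. An optimal flow uses only edges of its tie graph. A component with $a$ rows of $I$ and $b$ columns must thus satisfy $a=b(m-1)/m$, which forces $b=m$.

The tie graph on $I$ and the columns is therefore a tree with $2m-2$ edges. No column can absorb a whole row, so every row has degree at least two, and hence exactly two. This proves existence.

Now take any $\beta$ with the stated property. Root the tree at column $j$, and assign each row to its neighbor farther from the root. This is the only matching of $I$ onto the columns other than $j$ that uses tree edges. Its cost is

$$\sum_{l\in I}f_\beta(l)+\sum_{h\ne j}\beta_h.\tag{8}$$

It is optimal among all matchings onto those columns, since $c_{lh}\ge f_\beta(l)+\beta_h$. These $m$ optimal costs determine the differences $\beta_j-\beta_{j'}$, which proves uniqueness. Choosing $j$ to attain $f_\beta(i)$, and using the same lower bound, gives (7). □

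Next we express a sum over assignments as a volume. For $z\in(0,\infty)^m$, let $R(z)$ be the supremum if $\theta>0$, or the infimum if $\theta<0$, over $\beta$ of

$$\frac{\sum_{i=1}^Ne^{\theta f_\beta(i)}}{\sum_jz_je^{-\theta\beta_j}}.\tag{9}$$

**Proposition 2** If $Q$ is uniform on the simplex, then

$$\frac{\mathbb E\,R(Q)^m}{m!}=\sum_{|I|=m}e^{\theta T(I)}+O(N^{m-1}),$$

with an implied constant depending only on $m$, $\theta$ and $B$.

*Proof.* By continuity, we may assume that the array is generic. Since $R$ is homogeneous of degree $-1$, the left side is the volume of $\mathcal K=\{z>0:R(z)\ge1\}$.

Put $w_j=e^{-\theta\beta_j}$. The numerator in (9) is $\sum_i\min_jw_je^{\theta c_{ij}}$ if $\theta>0$, and $\sum_i\max_jw_je^{\theta c_{ij}}$ if $\theta<0$. It is positively homogeneous in $w$, and is concave or convex, respectively. Its superdifferential or subdifferential at $w$ is the polytope

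$$F_\beta=\sum_{i=1}^N\mathrm{conv}\{e^{\theta c_{ij}}\mathbf e_j:\ j\text{ attains }f_\beta(i)\},$$

where the $\mathbf e_j$ are the coordinate vectors. Thus a point $z>0$ lies in $F_\beta$ exactly when $R(z)=1$ and $\beta$ is optimal in (9).

The optimum is always attained. Hence, up to a null set, $\mathcal K$ is the union of the finitely many pyramids with apex 0 and base $F_\beta$. The base $F_\beta$ lies in the hyperplane

$$\sum_jz_je^{-\theta\beta_j}=\sum_ie^{\theta f_\beta(i)}.\tag{10}$$

Vectors $\beta$ that differ by more than a constant give different normals, and every positive ray meets $\{R=1\}$ once. The pyramids therefore overlap only in null sets.

Let $d_i$ be the degree of row $i$ in the tie graph. If the graph is disconnected, then $\dim F_\beta\le\sum_i(d_i-1)\le m-2$, and the pyramid has no volume. Otherwise $\sum_i(d_i-1)=m-1$. In that case $\beta$ is determined, up to a constant, by the rows with $d_i\ge2$ and their neighbors.

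There are $O(N^{m-2})$ such $\beta$ having at most $m-2$ rows with $d_i\ge2$. Each base has bounded diameter and lies within $O(N)$ of the origin. These pyramids have total volume $O(N^{m-1})$.

By Lemma 1, the remaining $\beta$ correspond bijectively to the sets $I$ of $m-1$ rows. Indeed, once the rows of $I$ connect the columns, all other rows have degree one, because the graph is a forest. The base is then a parallelotope with edges

$$u_l=e^{\theta c_{la}}\mathbf e_a-e^{\theta c_{lb}}\mathbf e_b,\qquad l\in I,$$

where $a$ and $b$ are the neighbors of $l$. The pyramid has volume $|\det(z,(u_l)_{l\in I})|/m$ for any $z\in F_\beta$.

The cofactor of $z_j$ has just one nonzero term, given by the tree matching in Lemma 1. Its absolute value is the exponential of $\theta$ times (8). In particular, the $u_l$ are linearly independent. The determinant and the left side of (10) are linear forms in $z$ that vanish on every $u_l$, so they are proportional. By (10), the volume of the pyramid equals

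$$\frac1m\exp\Big(\theta\sum_{l\in I}f_\beta(l)+\theta\sum_j\beta_j\Big)\sum_{i=1}^Ne^{\theta f_\beta(i)}=\frac1m\sum_{i\notin I}e^{\theta T(I\cup\{i\})}+O(1).$$

Here we used (7), and (6) to bound the terms with $i\in I$. Summing over $I$ counts every set of $m$ rows exactly $m$ times. □

We can now pass to a general $\mu$.

*Proof of Theorem 1.* The case $n=1$ is immediate. Suppose first that $k=(1,\dots,1)$, so that $m=n\ge2$, and that the vector $(c_j(X))_j$ takes finitely many values.

Choose arrays whose row frequencies converge to the probabilities of these values. Then $R/N\to e^{\theta v_\theta}$ uniformly on the interior of the simplex, and

$$N^{-m}\sum_{|I|=m}e^{\theta T(I)}\to\frac{\mathbb Ee^{\theta T}}{m!}.$$

Proposition 2 gives the identity. A uniform change of $\varepsilon$ in the costs changes $T/n$ and $v_\theta$ by at most $\varepsilon$. Rounding the costs therefore extends the identity to all bounded costs.

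For unbounded costs, apply the identity to $c\wedge M$ and let $M\to\infty$. If $\theta>0$, both sides converge monotonically, since increasing limits commute with the supremum in (5). If $\theta<0$ and $\max_j\beta_j=0$, truncation changes the numerator in (5) by at most $e^{\theta M}$, while the denominator is at least $\min_jq_j$. Thus $e^{\theta v_\theta(q)}\le1$ converges for every $q>0$, and bounded convergence applies.

Finally, for general $k$, repeat the $j$th atom $k_j$ times. In (5), raising the coordinates of all copies of an atom to their maximum leaves $f_\beta$ unchanged and does not decrease the objective. Hence $v_\theta$ depends only on the total weight of each group of copies. Under the uniform law on the simplex, these totals are $\mathrm{Dirichlet}(k)$. □

*Proof of Corollary 1.* Uniformly in $q$ and in normalized $\beta\in[-B,0]^m$, the objective in (5) equals

$$\mathbb Ef_\beta+q\cdot\beta+\tfrac\theta2(\mathrm{Var}_\mu f_\beta-\mathrm{Var}_q\beta)+O(\theta^2).$$

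A convex function is differentiable almost everywhere, so the normalized maximizer in (4) is unique for almost every $q$. For such $q$, compactness gives

$$v_\theta(q)=v(q)+\tfrac\theta2\big(\mathrm{Var}_\mu f_{\beta(q)}-\mathrm{Var}_q\beta(q)\big)+o(\theta).$$

Also, $v_\theta-v=O(\theta)$ uniformly. By dominated convergence, we may compare the coefficients of $\theta$ and $\theta^2$ in Theorem 1. This gives $\mathbb EV_n=\mathbb Ev(Q)$ and the variance formula. □

We will need the mean identity for unbounded costs as well. Theorem 2 of Xu (2026) states that, for arbitrary integrable costs and $k=(1,\dots,1)$,

$$\mathbb ET=n\,\mathbb Ev(Q).\tag{11}$$

Repeating atoms, as above, extends it to every $k$.

### 3.2 Proof of Theorem 2

Apply Theorem 1 to the costs $c_j-\bar c_j$, after adding a common constant to make them nonnegative. With $\eta=\bar c-\beta$, this yields

$$\mathbb Ee^{\theta(T-k\cdot\bar c)}=\mathbb Ee^{\theta nA_\theta(Q)},\qquad A_\theta(q)=\sup_\beta\Psi_\theta(\beta,q),\tag{12}$$

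where

$$\Psi_\theta(\beta,q)=\frac1\theta\log\mathbb Ee^{\theta f_\beta(X)}-\frac1\theta\log\sum_jq_je^{\theta\eta_j}.$$

Similarly, $A(q)=\sup_\beta\Psi_0(\beta,q)$ with $\Psi_0(\beta,q)=\mathbb Ef_\beta(X)-q\cdot\eta$. Our task is to show that $A_\theta$ is close to $A+\theta\tau^2/2$.

Put $\delta(q)=\|q-\nu\|_1$. Since $\mathrm{Var}\,Q_j\le k_j/n^2$ and $r\le m\le n$,

$$\mathbb E\delta(Q)\le r/n+\sqrt{m/n}\le2\sqrt{m/n}.\tag{13}$$

We first record a concentration bound. The urn martingale argument is standard; compare Elder (2016).

**Lemma 3** If $F$ is 1-Lipschitz for $\|\cdot\|_1$ on the simplex, then for all real $u$,

$$\log\mathbb Ee^{u(F(Q)-\mathbb EF(Q))}\le\frac{u^2}{2n}.$$

*Proof.* Given $Q$, draw i.i.d. indices with law $Q$. The conditional means of $F(Q)$ given the first $l$ draws form a martingale converging to $F(Q)$. After $l$ draws, $Q$ is $\mathrm{Dirichlet}(a)$ with $\sum_ja_j=n+l$.

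A $\mathrm{Dirichlet}(a+\mathbf e_j)$ vector can be written as $(1-b)Q'+b\,\mathbf e_j$, where $Q'\sim\mathrm{Dirichlet}(a)$ and $b\sim\mathrm{Beta}(1,n+l)$ are independent. The next martingale increment thus lies in an interval of length $2/(n+l+1)$. Apply Hoeffding's lemma and $\sum_{l\ge0}(n+l+1)^{-2}\le1/n$. □

**Lemma 4** There is a universal $C_1\ge1$ such that, if $0\le c\le1$ and $0<|\theta|\le1/C_1$, then for all $q$,

$$|A_\theta(q)-A(q)-\theta\tau^2/2|\le C_1|\theta|\,(3\delta(q)+|\theta|).$$

*Proof.* Restrict to normalized $\beta\in[-1,0]^m$, and put

$$\xi=c_J(X)-\beta_J,\qquad D=\xi-f_\beta(X)\ge0.$$

The quantities $\xi$, $f_\beta$ and $\eta_j$ all lie in $[0,2]$. Taylor's formula gives

$$\Psi_\theta=\Psi_0+\tfrac\theta2(\mathrm{Var}_\mu f_\beta-\mathrm{Var}_q\eta)+O(\theta^2).$$

Since $\mathbb E[\xi\mid J]=\eta_J$, we have $\mathrm{Var}\,\xi=\tau^2+\mathrm{Var}_\nu\eta$. Moreover, writing $\delta=\delta(q)$,

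$$|\mathrm{Var}\,\xi-\mathrm{Var}_\mu f_\beta|\le8\,\mathbb ED,\qquad|\mathrm{Var}_\nu\eta-\mathrm{Var}_q\eta|\le8\delta,$$

$$\mathbb ED=(\nu-q)\cdot\eta-\Psi_0\le\delta-\Psi_0.$$

For a universal $C_1$, it follows that

$$|\Psi_\theta-\Psi_0-\theta\tau^2/2|\le C_1|\theta|\,(2\delta-\Psi_0+|\theta|).\tag{14}$$

Both $v(q)$ and $q\cdot\bar c$ are $\frac12$-Lipschitz for $\|\cdot\|_1$. Hence $A$ is 1-Lipschitz and $A(q)\ge-\delta$.

Evaluating (14) at a maximizer of $\Psi_0$ gives the required lower bound on $A_\theta$. In the upper bound on $\Psi_\theta$ supplied by (14), the coefficient of $\Psi_0$ is $1-C_1|\theta|\ge0$. Replacing $\Psi_0$ there by its maximum $A(q)$ completes the proof. □

The next lemma replaces boundedness by Assumption 2. For every $M$, that assumption gives $\mathbb E\max_iH(X_i)^2\le M^2+n\omega(M)$. Since $\nu_j\ge1/n$, it also gives $\bar c_j^2\le M^2+n\omega(M)$. Hence

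$$\mathbb E\max_iH(X_i)+\max_j\bar c_j=o(\sqrt n).\tag{15}$$

**Lemma 5** Suppose that Assumption 2 holds and $m/n\to0$. Fix $\lambda>0$, let $t=\lambda/\sqrt n$, and define

$$\varepsilon_n(q)=-nt\,(A_{-t}(q)-A(q))-\lambda^2\tau^2/2.$$

Then $\varepsilon_n(Q)\to0$ in probability, and $\limsup_n\mathbb Ee^{a|\varepsilon_n(Q)|}<\infty$ for every $a>0$.

*Proof. Step 1: the maximizers.* Fix $q>0$, and let $\beta$ be a normalized maximizer of either $\Psi_0$ or $\Psi_{-t}$. We claim that there is a possibly randomized index $J'$ attaining $f_\beta(X)$ whose law $p$ satisfies

$$q_j\le\kappa p_j\quad\text{for all }j,\qquad\kappa=\exp\big(t\,\mathbb EH+t\max_j\bar c_j\big).\tag{16}$$

By (15), $\kappa\to1$.

For $\Psi_0$, duality gives the claim with $p=q$. Maximizing $\Psi_{-t}$ amounts to minimizing

$$\frac{\mathbb E\max_jw_je^{-tc_j(X)}}{\sum_jq_jw_je^{-t\bar c_j}},\qquad w_j=e^{t\beta_j}.$$

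On the compact set $\{w\in[0,1]^m:\max_jw_j=1\}$, this ratio has a minimum $\rho\ge e^{-t\mathbb EH}$. A minimizer has no zero coordinate. Indeed, raising such a coordinate to $s$ adds $o(s)$ to the numerator and a positive multiple of $s$ to the denominator.

Subdifferentiation commutes with expectation for finite integrable convex integrands (Shapiro et al. 2009, Chapter 7). The first-order condition thus provides a $J'$ attaining $f_\beta(X)$ with

$$\rho\,q_je^{-t\bar c_j}=\mathbb E[e^{-tc_j(X)};J'=j]\le p_j.$$

This proves (16). Together with (6), it gives

$$\|p-q\|_1\le2(\kappa-1),\qquad\sum_jq_j\beta_j^2\,I(-\beta_j>M)\le\kappa\,\omega(M)\quad(M\ge0).\tag{17}$$

*Step 2: exponential moments.* For a nonnegative variable $Z$, put $L(Z)=\log\mathbb Ee^{-tZ}+t\,\mathbb EZ$. Then $0\le L(Z)\le t^2\mathbb EZ^2/2$. Regarding $\eta\ge0$ as a random variable under $q$, we have

$$-nt\,(\Psi_{-t}-\Psi_0)=n\,(L(f_\beta)-L(\eta)).\tag{18}$$

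The difference $A_{-t}-A$ lies between the values of $\Psi_{-t}-\Psi_0$ at the two maximizers. By (6) and (17),

$$|\varepsilon_n(q)|\le C_\lambda\Big(1+\sum_jq_j\bar c_j^2\Big),$$

with $C_\lambda$ independent of $n$ and $q$.

Represent $Q$ by normalizing independent gamma variables with shapes $k_j$. Their sum has mean $n$ and is independent of $Q$. Jensen's inequality, (15), and $k_j\le2n\nu_j$ give, for large $n$,

$$\mathbb E\exp\Big(a\sum_jQ_j\bar c_j^2\Big)\le\prod_j(1-a\bar c_j^2/n)^{-k_j}\le e^{4a\mathbb EH^2}.$$

This proves the moment assertion.

*Step 3: reduction to deterministic weights.* The variables $\bar c_J^2\le\mathbb E[H^2\mid J]$ are uniformly integrable, and $\mathbb EQ_j\le2\nu_j$. Given $a>0$, Markov's inequality and (13) provide $\delta_n\to0$ and constants $M_l$ such that, with probability at least $1-a$,

$$\delta(Q)\le\delta_n,\qquad\sum_jQ_j\bar c_j^2\,I(\bar c_j>M_l)\le1/l\quad\text{for all }l\ge1.$$

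It thus suffices to treat deterministic $q=q_n>0$ for which $\delta(q)\to0$ and $\bar c^2$ is uniformly integrable under $q$.

For such a sequence, (6) and (17) show that $f_\beta^2$ and $\eta^2$ are uniformly integrable under $\mu$ and $q$, respectively. The quantity (18) then equals $\lambda^2(\mathrm{Var}_\mu f_\beta-\mathrm{Var}_q\eta)/2+o(1)$. It remains to show, at either maximizer, that

$$\mathrm{Var}_\mu f_\beta-\mathrm{Var}_q\eta-\tau^2\to0.\tag{19}$$

*Step 4: proof of (19).* Realize $J$ and $J'$ conditionally independently given $X$. Their laws differ by $o(1)$ in total variation. Let $\beta^*$ be a normalized dual solution for $\nu$, and put $g=\beta-\beta^*$. Since $J$ attains $f_{\beta^*}(X)$ and $J'$ attains $f_\beta(X)$,

$$0\le D:=c_J(X)-\beta_J-f_\beta(X)\le g_{J'}-g_J.$$

By (6), $g_J\le H$ and $g_{J'}\ge-H$. Their laws are close in total variation, so both sequences are tight. Also, the nonnegative variable $\arctan g_{J'}-\arctan g_J$ has mean $o(1)$. It follows that $D\to0$ in probability.

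For fixed $M$, set

$$\xi^M=c_J(X)+((-\beta_J)\wedge M),\qquad\eta_j^M=\bar c_j+((-\beta_j)\wedge M).$$

Then $\mathrm{Var}\,\xi^M=\tau^2+\mathrm{Var}_\nu\eta^M$. We always have $|\xi^M-f_\beta|\le H+M$. The difference equals $D$ outside the event $\{-\beta_J>M\}$, whose probability is at most $\mathbb P(H>M)+o(1)$ by (6). Consequently,

$$\limsup_n\mathbb E(\xi^M-f_\beta)^2\le8\omega(M).$$

By (17), $\sum_jq_j(\eta_j-\eta_j^M)^2\le\kappa\omega(M)$. Finally, $\mathrm{Var}_q\eta^M-\mathrm{Var}_\nu\eta^M\to0$, by uniform integrability and $\delta(q)\to0$. Letting $n\to\infty$ and then $M\to\infty$ proves (19). □

These estimates give the three parts of the theorem in turn.

*Proof of Theorem 2(a).* Put $\theta=\lambda/\sqrt n$, and assume $\theta\ne0$. If $|\theta|>1/(3C_1)$, both logarithms are at most $n|\theta|+n\theta^2/2=O(n|\theta|^3)$ in absolute value, which suffices.

Otherwise, define the convex function

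$$\varphi(s)=\log\mathbb E\exp\big(n\theta A(Q)+s\,\delta(Q)\big),$$

and let $s_1=3C_1n\theta^2\le s_0=n|\theta|$. Then $\log\mathbb Ee^{\lambda U_n}=\varphi(0)+n\theta^2\tau^2/2$. By (12) and Lemma 4,

$$\varphi(-s_1)-C_1n|\theta|^3\le\log\mathbb Ee^{\theta(T-k\cdot\bar c)}-\frac{n\theta^2\tau^2}2\le\varphi(s_1)+C_1n|\theta|^3.$$

Both $A$ and $\delta$ are 1-Lipschitz. Lemma 3 and Jensen's inequality therefore give

$$\varphi(s_0)-\varphi(0)\le s_0\,\mathbb E\delta(Q)+2n\theta^2.$$

By convexity and (13),

$$\varphi(0)-\varphi(-s_1)\le\varphi(s_1)-\varphi(0)\le s_1\big(2\sqrt{m/n}+2|\theta|\big).$$

Finally, (3) and $V=\nu\cdot\bar c$ show that $|T-k\cdot\bar c-n(V_n-V)|\le r$. Combining these bounds proves (a). □

*Proof of Theorem 2(b).* Put $S'=(T-k\cdot\bar c)/\sqrt n$ and $Y_n=\sqrt nA(Q)$. By (3),

$$\mathbb E|S_n-S'|\le\frac r{2\sqrt n}\Big(\mathbb E\max_iH(X_i)+\max_j\bar c_j\Big).$$

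This tends to zero under either hypothesis on $r$, using (15) in the first case. By (11), the variables $S'$, $Y_n$ and $U_n$ have a common mean $b_n$.

Replacing $X_i$ by $X_i'$ raises $T$ by at most $H(X_i')$ and lowers it by at most $H(X_i)$. The $i$th Doob martingale increment of $T$ therefore lies in $[-\mathbb EH,H(X_i)]$, and its conditional variance is at most $2\mathbb EH^2$. Hence $\mathrm{Var}\,S'$ is bounded. For $\lambda>0$, Taylor's formula applied to each increment also gives

$$\log\mathbb Ee^{-\lambda(S'-b_n)}\le\lambda^2e^{\lambda\mathbb EH/\sqrt n}\,\mathbb EH^2.\tag{20}$$

Identity (12) reads

$$\mathbb Ee^{-\lambda(S'-b_n)}=e^{\lambda^2\tau^2/2}\,\mathbb Ee^{-\lambda(Y_n-b_n)+\varepsilon_n(Q)}.\tag{21}$$

By (20), (21), Lemma 5 and the Cauchy–Schwarz inequality, $\limsup_n\mathbb Ee^{-\lambda(Y_n-b_n)/2}<\infty$. This holds for every $\lambda>0$. Uniform integrability now allows us to remove $\varepsilon_n(Q)$ from (21), giving

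$$\mathbb Ee^{-\lambda(S'-b_n)}-\mathbb Ee^{-\lambda(U_n-b_n)}\to0\qquad(\lambda>0).$$

Both $S'-b_n$ and $U_n-b_n$ are centered and have uniformly integrable negative parts, so they are tight. Along any subsequence on which both converge weakly, the limits have the same finite Laplace transform on $(0,\infty)$. They therefore have the same law.

This law is centered, because $S'-b_n$ is bounded in $L^2$. A centered variable has first absolute moment equal to twice the mean of its negative part. Thus the first absolute moments of both sequences converge to that of the limit, and both sequences converge in $W_1$. Since $W_1$ is invariant under a common translation, (b) follows. □

*Proof of Theorem 2(c).* Let $\ell=\lfloor n/(4(m-1))\rfloor$. On $\{1,\dots,m\}$, take $\mu=\nu$ with $\nu_j=\ell/n$ for $j<m$, and let

$$c_j(x)=I(j\ne x,\ j<m).$$

The coupling $J=X$ costs nothing, so $V=\tau=0$ and $\bar c=0$.

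For given $q$, put $E=\{j<m:q_j>\nu_j\}$. Keeping as much mass as possible in place costs $q(E)-\nu(E)$. The vector $\beta=I_E$ has $f_\beta=-I_E$ and attains the same value in (4). Hence $v(q)=q(E)-\nu(E)$.

The means of $S_n$ and $U_n$ agree by (11). Corollary 1 gives

$$\mathrm{Var}\,U_n-\mathrm{Var}\,S_n=\mathbb E\big[v(Q)\,(1-\nu(E)-Q(E))\big].$$

Here $\nu(E)\le1/4$ and $Q(E)\le1-Q_m$. Chebyshev's inequality gives $\mathbb P(1-Q_m>1/2)\le3/n$. The right side is therefore at least $\mathbb Ev(Q)/4-2/n$.

Let $K\sim\mathrm{Binomial}(n,\ell/n)$. Its variance $s^2$ is at least $3\ell/4$, and its fourth central moment is at most $3s^4+s^2\le5s^4$. Hölder's inequality yields $\mathbb E|K-\ell|\ge s/\sqrt5$. In this example, $T$ is the total shortfall of the sample counts at the atoms $j<m$. Since $\ell\ge n/(8(m-1))$,

$$\mathbb Ev(Q)=\mathbb EV_n=\frac{m-1}{2n}\,\mathbb E|K-\ell|\ge4c_0\sqrt{m/n}$$

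for a universal $c_0>0$. This proves the variance bound.

Dividing the inequality in (a) by $\lambda^2$ and letting $\lambda\to0$ now shows that the factor $\sqrt m$ is optimal. If $m$ is proportional to $n$, the variance gap stays bounded away from zero. After centering, $S_n$ and $U_n$ are uniformly sub-Gaussian, by the bounded differences inequality and Lemma 3. Convergence of $W_1(S_n,U_n)$ to zero would therefore force the gap to vanish, a contradiction. □

## 4 ADDITIONAL DISCUSSION AND EXTENSIONS

Blanchet et al. (2017) raise the case of two continuous marginals, where one samples $Y_1,\dots,Y_n$ as well. Theorem 1 applies conditionally on these samples, with $m=n$ and $k=(1,\dots,1)$. Averaging over the $Y_j$ gives the exact Laplace transform of the two-sample estimator, for independent samples, in every dimension and for every nonnegative measurable cost. Theorem 2(c) shows that the simpler approximation $U_n$ cannot hold in general when $m$ is proportional to $n$.

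Three limitations remain. First, the sharp rate in Theorem 2(a) concerns moment generating functions; in $W_1$ we prove convergence without a rate. Second, if the rounding error $r$ is not $o(\sqrt n)$, our approximation covers the rounded program, by taking $k/n$ as the marginal, but not $V_n$ itself. Third, $U_n$ depends on the unknown $\mu$, as does $G^*$, so a further estimation step is needed to obtain confidence intervals.

## REFERENCES

Blanchet, J., F. He, and H. Lam. 2017. "Computing Worst-Case Expectations Given Marginals via Simulation". In *Proceedings of the 2017 Winter Simulation Conference*. IEEE.

Chernozhukov, V., D. Chetverikov, and K. Kato. 2016. "Empirical and Multiplier Bootstraps for Suprema of Empirical Processes of Increasing Complexity, and Related Gaussian Couplings". *Stochastic Processes and their Applications* 126 (12).

del Barrio, E., A. González-Sanz, and J.-M. Loubes. 2024. "Central Limit Theorems for Semi-Discrete Wasserstein Distances". *Bernoulli* 30 (1).

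del Barrio, E., A. González-Sanz, J.-M. Loubes, and D. Rodríguez-Vítores. 2025. "Distributional Limit Theory for Optimal Transport". *arXiv:2505.19104*.

del Barrio, E., and J.-M. Loubes. 2019. "Central Limit Theorems for Empirical Transportation Cost in General Dimension". *The Annals of Probability* 47 (2).

Develin, M., and B. Sturmfels. 2004. "Tropical Convexity". *Documenta Mathematica* 9.

Elder, S. 2016. "Bayesian Adaptive Data Analysis Guarantees from Subgaussianity". *arXiv:1611.00065*.

Embrechts, P., G. Puccetti, and L. Rüschendorf. 2013. "Model Uncertainty and VaR Aggregation". *Journal of Banking & Finance* 37 (8).

Huber, B., and B. Sturmfels. 1995. "A Polyhedral Method for Solving Sparse Polynomial Systems". *Mathematics of Computation* 64 (212).

Hundrieser, S., M. Klatt, T. Staudt, and A. Munk. 2024a. "A Unifying Approach to Distributional Limits for Empirical Optimal Transport". *Bernoulli* 30 (4).

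Hundrieser, S., T. Staudt, and A. Munk. 2024b. "Empirical Optimal Transport between Different Measures Adapts to Lower Complexity". *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 60 (2).

Mordant, G. 2026. "A Central Limit Theorem for the Random Assignment Problem". *arXiv:2608.05123*.

Shapiro, A., D. Dentcheva, and A. Ruszczyński. 2009. *Lectures on Stochastic Programming: Modeling and Theory*. SIAM.

Sommerfeld, M., and A. Munk. 2018. "Inference for Empirical Wasserstein Distances on Finite Spaces". *Journal of the Royal Statistical Society, Series B* 80 (1).

Tameling, C., M. Sommerfeld, and A. Munk. 2019. "Empirical Optimal Transport on Countable Metric Spaces: Distributional Limits and Statistical Applications". *The Annals of Applied Probability* 29 (5).

Villani, C. 2008. *Optimal Transport: Old and New*. Springer.

Vitale, R. A. 1991. "Expected Absolute Random Determinants and Zonoids". *The Annals of Applied Probability* 1 (2).

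Wästlund, J. 2026. "Moment Generating Functions in Combinatorial Optimization: Bipartite Matching". *arXiv:2602.07563*.

Xu, Y. 2026. "Random Matching Between Distinct Distributions in Two Dimensions". *arXiv:2610.40509*.
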